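\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\one}{{\bf 1}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}

\begin{document}

\title{A phase transition in the PageRank damping factor\\ on a Web that follows its ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dead ends receive more than their share of PageRank, and for this reason it has been proposed to lower the damping factor $c$ from $0.85$ to $1/2$. We show that $1/2$ becomes a critical point when the ranking influences the links. In our model some links are permanent, while the other, adaptive, links are redrawn from the current PageRank vector at bounded intervals. Let $m$ be the mean number of clicks from a random page up to the first adaptive link. We prove that on a large Web the long-run PageRank mass of the dead ends is $\max\{0,1-m(1-c)/c\}+o(1)$, even if they consist of a single page, and we determine how the remaining mass is distributed. The permanent graph is arbitrary, provided that it rarely leads to the dead ends, has no other traps, and does not concentrate the traffic on any one adaptive link. The critical value $m/(m+1)$ is asymptotically at least $1/2$, with equality when all links outside the dead ends are adaptive.

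If every page outside the dead ends redraws all its $d$ links in each period, there is a second critical value $c_d=\sqrt{d/(d+1)}$. For $1/2<c<c_d$ and a uniform initial ranking, one dead-end page captures nearly $(2c-1)/c$ of the mass in logarithmic time. For $c>c_d$, the mass $(2c-1)/c$ condenses on a vanishing fraction of the pages without any dead end.
\end{abstract}

\section{Introduction}

A search engine orders pages by looking at the links between them. The authors of pages, in turn, use the search engine to decide where to link. A ranking method should therefore be judged also by the Web that it produces. We study this question for PageRank \cite{PB}. Given a stochastic $n\times n$ hyperlink matrix $P$ and the uniform row vector $u$, the PageRank vector is
\begin{equation}
\label{PR}
\pi=(1-c)\,u\,[I-cP]^{-1},
\end{equation}
where $c\in(0,1)$ is the damping factor. It is the distribution of the last page seen by a surfer who starts from $u$ and, at every step, clicks a link with probability $c$ and stops with probability $1-c$.

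The customary value is $c=0.85$. As $c\to1$, the mass drains into dead ends, that is, groups of pages with no links to the rest of the Web \cite{BSV}. Avrachenkov, Litvak and Pham \cite{ALP} asked which $c$ leaves the core of the Web a fair share, and recommended $c=1/2$. Their sharpest criterion equates the mass of the core with
\begin{equation}
\label{r}
r(c)=\alpha\min\Big\{1,\frac{1-c}{c}\Big\},
\end{equation}
where $\alpha$ is the fraction of pages in the core. However, this curve comes from a chosen notion of fairness, and their other two criteria give values between $0.02$ and about $0.6$. On a fixed graph the mass itself is smooth in $c$, and nothing special happens at $1/2$.

Here we let links be redrawn according to PageRank. Then no fairness criterion is needed. If all links of the core are redrawn and the dead ends form a nonempty but vanishing fraction of the pages, the curve (\ref{r}) with $\alpha=1$ \emph{is} the limiting mass of the core. At $c=0.85$, one page that links only to itself ends up with 82\% of all PageRank. We obtain the exact threshold also when the redrawn links are mixed with a general permanent graph.

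Linking in proportion to PageRank was introduced, for growing networks, by Pandurangan, Raghavan and Upfal \cite{PRU}. The closest earlier results concern this growth model. Chebolu and Melsted \cite{CM} realized each new link by a surfer, as we do, and found a transition at $1/2$ in the expected degree of the first page. Banerjee, Bhamidi and Huang \cite{BBH} proved for trees that the root collects a fraction $(2c-1)/c$ of all links when $c>1/2$. So these two constants have appeared before. In the growth model, however, links never change and always point to older pages, and every path leads to the root. Our graphs have cycles and a prescribed permanent part, and initially no path need lead to the dead end. The main difficulty is to show that such a dead end is found nevertheless and keeps its mass.

A different feedback, where the ranking changes the weights of fixed links, is studied in \cite{AGN}. Our limiting equation is a quadratic vector equation of the kind met in multilinear PageRank \cite{GLY}, whose minimal solution has mass $\min\{1,(1-c)/c\}$ \cite{MP}. We reveal the links backwards in time, in the spirit of coupling from the past \cite{PW} and of recursive perfect sampling \cite{AJ}.

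The paper is organized around three results. After describing the model in Section~\ref{sec:model} and the backward exploration in Section~\ref{sec:explore}, we find in Section~\ref{sec:mass} the critical damping factor and the limiting distribution of PageRank mass, under assumptions (A1)--(A3) below and for dead ends that are rarely reached by permanent links. Next, in Section~\ref{sec:hom}, we consider a homogeneous Web, for which we determine the capture time and a second critical value. Finally, in Section~\ref{sec:half}, we show that $c\le1/2$ protects every Web in our model against a small group of pages with no permanent or initial links from outside. Section~\ref{sec:concl} concludes, and three lemmas are proved in the appendices.

\section{A Web Graph that follows its ranking}
\label{sec:model}

We divide the $n$ pages into the \emph{dead ends} $D$ and the \emph{core} $C$. These play the roles of the Pure OUT and ESCC components of \cite{ALP}, but we assume no connectivity. The \emph{permanent} links are described by a nonnegative matrix
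\[
W=\left[\begin{array}{cc}Q&0\\R&T\end{array}\right],
\]
where the block $Q$ corresponds to $D$ and is stochastic. There is also a finite set of \emph{adaptive} links. An adaptive link $\ell$ has a fixed origin $o(\ell)\in C$, a fixed weight $w_\ell>0$, and a target that changes with time. Let $\theta$ be the column vector of total adaptive weights of the core pages. We require
\[
R\one+T\one+\theta=\one .
\]
The hyperlink matrix $P_t$ of period $t=0,1,\ldots$ is obtained by adding each $w_\ell$ to the entry of $W$ given by the origin and the current target of $\ell$. Loops and parallel links are allowed. A dangling page can be given the permanent row $u$, as usual. We write $\pi_t$ for the PageRank vector (\ref{PR}) of $P_t$, and $\pi_t(A)$ for the mass of a set $A$.

The initial targets are arbitrary. Each adaptive link has a deterministic set of revision times. If it is revised at time $t+1$, its new target is drawn from $\pi_t$, independently of the other draws given the past.

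Throughout, $c$ is fixed, $q=(1-c)/c$, and limits are taken as $n\to\infty$. The general result uses three assumptions, in which $\Lambda$ and $M$ are integers independent of $n$.
\begin{itemize}
\item[(A1)] Every adaptive link is revised at least once in any $\Lambda$ consecutive periods $t\ge1$.
\item[(A2)] The matrix $I-T$ is invertible and $[I-T]^{-1}\one\le M\one$.
\end{itemize}
Assumption (A2) says that the permanent links form no traps inside the core. Let $u_C$ be the restriction of $u$ to $C$, and put
\begin{equation}
\label{param}
g=u_C[I-T]^{-1},\qquad m=g\one,\qquad \eps=u(D)+gR\one,\qquad \delta=\max_\ell g_{o(\ell)}w_\ell .
\end{equation}
To interpret these numbers, start a walk from $u$ and follow links, without damping, until the walk chooses an adaptive link or is in $D$. Then $m$ is the mean number of clicks, $\eps$ is the probability that the walk ends in $D$, and $g_{o(\ell)}w_\ell$ is the probability that it ends by choosing $\ell$. The last assumption is that no adaptive link dominates.
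\begin{itemize}
\item[(A3)] $\delta\log^4n\to0$.
\end{itemize}
This leaves room for large hubs. For example, $\delta=n^{-0.01}$ is allowed.

\section{Backward exploration of the links}
\label{sec:explore}

A \emph{surfer of time $t$} is a surfer on $P_t$ as described after (\ref{PR}). Its \emph{result} is the page where it stops, which has conditional distribution $\pi_t$. We realize each revision of $\ell$ at time $t+1$ by a separate surfer of time $t$, with its own independent randomness. We call $\ell$ the link of this surfer. The surfer is \emph{in force} from time $t+1$ until just before the next revision of $\ell$.

To find $\E\pi_t$, we launch one more surfer of time $t$, the \emph{root}, and reveal only what is needed to determine its result $V$. We keep a current page $v$ and a stack of unfinished surfers, with the root at level 1. Initially $v$ is drawn from $u$. While $v\in C$, the top surfer takes one of the following steps.
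\begin{itemize}
\item With probability $1-c$ it \emph{stops}. Its result $v$ is recorded and it leaves the stack. If it is the root, then $V=v$. Otherwise the surfer beneath it continues from $v$.
\item With probability $cW_{vj}$ it follows a permanent link to page $j$.
\item With probability $cw_\ell$, where $o(\ell)=v$, it \emph{queries} $\ell$. Consider the surfer of $\ell$ that is in force at the time of the top surfer. If its result is already recorded, we move to that page and call the query a \emph{repeat}. If not, we put that surfer on the stack and draw its starting page from $u$. If $\ell$ has not yet been revised, we move to its initial target.
\end{itemize}
If the current page is in $D$, the exploration ends. Since $D$ is closed, all surfers on the stack then have their results in $D$, and so $V\in D$.

Times strictly decrease up the stack, so a query never calls for a surfer that is already on it. Under (A1) they decrease by at most $\Lambda$ per level, and each surfer is in force for at most $\Lambda$ periods. We number the surfers in order of appearance. \emph{Round $k$} lasts from the appearance of surfer $k$ until the appearance of the next one or the end of the exploration. Under (A1), no initial target is used in the rounds $k\le t/\Lambda$.

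The step probabilities depend only on the current page. We can therefore drive each round, up to its first query, by an independent \emph{script}. A script consists of the walk described after (\ref{param}), in which each click is preceded by an independent number of stops, equal to $j$ with probability $c(1-c)^j$. The script is cut short if the stack empties. Let $\xi_k$ be the number of stops in the full script $k$, and let $\ell_k$ be its outcome, either an adaptive link or the symbol $D$. The scripts are i.i.d., and
\begin{equation}
\label{script}
\P(\ell_k=D)=\eps,\qquad \P(\ell_k=\ell)\le\delta,\qquad \E\xi_k=mq .
\end{equation}
A round without repeats removes $\xi_k$ surfers from the stack and adds one. This is why the transition occurs at $mq=1$.

We compare this process with an \emph{ideal exploration}, in which times are ignored and every query puts a new surfer on the stack. We also abort the ideal exploration with probability $\eta\in[0,1)$ at the start of each round. Its result $\hat V$ is the core page at which the root stops, and $\hat V=\dagger$ if this never happens. To describe $\hat V$, define
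\begin{equation}
\label{Z}
Z(s)=q\,s\,u_C[I-sT]^{-1},\qquad s^*=\max\{s\in[0,1]:Z(s)\one\le1\},\qquad z^*=Z(s^*).
\end{equation}
The entries of $Z(s)$ are continuous and increasing, and $Z(1)=qg$. Hence $z^*\one=\min\{1,mq\}$.

\begin{proposition}
\label{prop:ideal}
Assume {\rm(A2)} and $D\ne\emptyset$, and let $z_v=\P(\hat V=v)$ for $v\in C$. Then $z\le z^*$ and $\|z^*-z\|_1=O(\sqrt{\eps+\eta})$, with a constant depending only on $c$ and $M$.
\end{proposition}
{\bf Proof.} After each query, the root continues from the result of an independent copy of the ideal exploration, if that result is not $\dagger$. Thus $z=(1-c)(1-\eta)u_C\sum_{k\ge0}c^k(T+\theta z)^k$, and
\begin{equation}
\label{quad}
z=(1-c)(1-\eta)u_C+czT+c(z\theta)z .
\end{equation}
Put $y=z\one$, and note that $y\le(1-\eta)u(C)<1$. Multiplying (\ref{quad}) by $\one$ and using $T\one=\one-\theta-R\one$, we get
\begin{equation}
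\label{balance}
(1-y)(1-c-cz\theta)=(1-c)\big(1-(1-\eta)u(C)\big)+czR\one .
\end{equation}
The right-hand side is positive. Therefore $s=c/(1-cz\theta)$ lies in $[c,1)$, and (\ref{quad}) gives $z=(1-\eta)Z(s)$. Since $Z(s)\one=y/(1-\eta)\le1$, we have $s\le s^*$ and $z\le z^*$.

In particular $cz\le(1-c)g$, so the right-hand side of (\ref{balance}) is at most $(1-c)(\eps+\eta)$. The left-hand side equals $c(1-y)(1-s)/s$. Hence one of $1-y$ and $1-s$ is $O(\sqrt{\eps+\eta})$. The derivative of $Z(s)\one$ is $qu_C[I-sT]^{-2}\one\le qM^2$, so
\[
\|z^*-z\|_1=z^*\one-y\le\min\{1-y,\ qM^2(1-s)+\eta\},
\]
and the claim follows. \qed

\section{PageRank mass of the core}
\label{sec:mass}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Assume {\rm(A1)--(A3)}, $D\ne\emptyset$ and $\eps\to0$. Let $t=t(n)$ satisfy $\eps t\to\infty$. Then, for any initial targets,
\[
\max_{A\subseteq C}\ \E\,|\pi_t(A)-z^*(A)|\to0 .
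\]
In particular,
\begin{equation}
\label{mass}
\pi_t(C)-\min\Big\{1,\ m\,\frac{1-c}{c}\Big\}\to0\qquad\mbox{in probability.}
\end{equation}
\end{theorem}
{\bf Proof.} Choose integers $J\to\infty$ with $J\le t/\Lambda$ and $J^2\delta\to0$, and put $\eta=J^{-1/2}$. Let $V_1,V_2$ be the results of two roots of time $t$ on the same Web. Then
\[
\E\pi_t(A)=\P(V_1\in A),\qquad \E\pi_t(A)^2=\P(V_1\in A,\,V_2\in A).
\]
Explore the first root for at most $J$ rounds, and then the second root for at most $J$ rounds. Until some link is queried twice, every query calls for an untouched surfer. Up to that moment we can drive the two explorations, and two independent ideal explorations, by the same $2J$ scripts. These scripts name some link twice with probability at most $4J^2\delta$. An ideal exploration lasts more than $J$ rounds with probability at most $(1-\eta)^J$. We thus obtain independent ideal results $\hat V_1,\hat V_2$ with
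\begin{equation}
\label{couple}
\P(\hat V_i\ne\dagger,\ V_i\ne\hat V_i)\to0,\qquad i=1,2 .
\end{equation}

It remains to exclude that a long exploration comes back with a result in the core. This is the main step, and it is carried out in Lemma~\ref{lm:deep} of Appendix~A. That lemma and Proposition~\ref{prop:ideal} give
\[
\P(V_i\in C)\le\min\{1,mq\}+o(1)=\P(\hat V_i\ne\dagger)+o(1).
\]
Together with (\ref{couple}), this shows that $\P(V_i\in C,\ \hat V_i=\dagger)\to0$. So, with probability tending to one, $V_i\in A$ is equivalent to $\hat V_i\in A$ for all $A\subseteq C$. Using Proposition~\ref{prop:ideal} again, we find $\E\pi_t(A)=z^*(A)+o(1)$ and $\E\pi_t(A)^2=z^*(A)^2+o(1)$, uniformly in $A$. \qed

By (\ref{mass}), the critical damping factor is
\[
c^*=\frac{m}{m+1}.
\]
It depends on the permanent graph only through $m$, and not at all on the revision times. Since $m\ge u(C)\ge1-\eps$, we have $c^*\ge1/2-o(1)$.

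Formula (\ref{Z}) explains the transition. Up to a scalar, $z^*$ is the PageRank of the permanent links computed with the damping factor $s^*\ge c$. Thus the feedback raises the effective damping factor. It reaches the singular value $s^*=1$, whose static counterpart is analyzed in \cite{ALP}, already at $c=c^*$. For all $c\ge c^*$ we have $z^*=qg$. The normalized vector $g/m$ is one of the quasi-stationary centralities considered in \cite{ABN}, and it does not depend on $c$. Raising $c$ beyond $c^*$ therefore leaves the limiting proportions within the core unchanged, and only transfers mass to the dead ends. This statement concerns masses of sets of pages, since the scores of individual pages may keep fluctuating.

As an example, suppose that every core page puts the same weight $p>0$ on adaptive links. Then (A2) holds, and $g\theta=1-\eps$ gives $m\to1/p$. Under the remaining assumptions of Theorem~\ref{thm:main}, $c^*\to1/(1+p)$. With $c=0.85$ the dead ends win a positive share as soon as $p>3/17$. They receive 41\% of the mass for $p=0.3$, and 82\% for $p=1$. For $p=1$ we have $\delta\le1/n$ and $\eps=|D|/n$, and the limit in (\ref{mass}) is the curve (\ref{r}) with $\alpha=1$.

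\section{Fast capture and spontaneous condensation}
\label{sec:hom}

For a single dead-end page, Theorem~\ref{thm:main} may require $t\gg n$. It also says nothing about a Web without dead ends. We address both points for the \emph{homogeneous Web}. Here $R=0$ and $T=0$, each core page has a fixed number $d\ge1$ of adaptive links of weight $1/d$, and all of them are revised in every period. Then $(\pi_t)$ is a Markov chain. The initial value $\pi_0=u$ is obtained, for instance, by arranging the core in a cycle. We write $O_{\P}(1)$ for a tight sequence of random variables.

\begin{theorem}
\label{thm:hom}
Consider the homogeneous Web with $c>1/2$, and let $c_d=\sqrt{d/(d+1)}$.
\begin{itemize}
\item[(i)] Let $c<c_d$, $D=\emptyset$, $\pi_0=u$ and $t=o(n)$. Then $n\|\pi_t\|_2^2=O_{\P}(1)$. Hence, for every $k=o(n)$, the mass of the $k$ highest ranked pages tends to $0$ in probability.
\item[(ii)] Let $c<c_d$, $|D|=1$ and $\pi_0=u$. For every fixed $a\in(0,(2c-1)/c)$, the first time at which $\pi_t(D)\ge a$ equals
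\[
\frac{\log n}{\log(c/(1-c))}+O_{\P}(1).
\]
\item[(iii)] Let $c>c_d$, $D=\emptyset$ and $t=t(n)\to\infty$. For any initial targets there is $k=o(n)$ such that the mass of the $k$ highest ranked pages tends to $(2c-1)/c$ in probability.
\end{itemize}
\end{theorem}
{\bf Proof.} Put $S_t=\sum_{i\in C}\pi_t(i)^2$, $x_t=\pi_t(D)$ and $\beta=c/(1-c)>1$.

(i) The condition $c<c_d$ means that $c^2/(1-c^2/d)<1$. By Lemma~\ref{lm:step} in Appendix~B, for $|D|\le1$ there are constants $\kappa\in(0,1)$, $s_0>0$ and $B_0\ge1$ such that
\begin{equation}
\label{drift}
\E[S_{t+1}\mid\pi_t]\le\kappa S_t+(1-\kappa)B_0/n\qquad\mbox{if }S_t\le s_0 .
\end{equation}
Let $\zeta$ be the first time that $S_t>s_0$. If $S_0\le B/n$ with $B\ge B_0$, then induction and Markov's inequality give
\begin{equation}
\label{Sbound}
\E[S_t;\,\zeta\ge t]\le\frac Bn,\qquad \P(\zeta\le t)\le\frac{(t+1)B}{s_0n}.
\end{equation}
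For $\pi_0=u$ we can take $B=B_0$, which proves the first claim. The second follows because any $k$ pages have mass at most $\sqrt{kS_t}$.

(ii) Lemma~\ref{lm:step} gives $\E x_{t+1}\le\beta\E x_t+1/n$, so $\E x_t=O(\beta^t/n)$. Hence the level $a$ is reached by time $\log_\beta n-j$ with probability $O(\beta^{-j})$. This is the lower bound on the time.

For the upper bound, fix constants $B\ge2B_0$ and $L\ge1$. Let $\sigma$ be the first time at which $S_t\le B/n$ and $x_t\ge L/n$. Suppose that $S_t\le B/n$. By (\ref{drift}), the event $S_{t+1}\le B/n$ has probability at least $(1-\kappa)/2$. Since $x_t\ge1/n$, the event that at least $Ld/c$ links are drawn into $D$ has probability bounded below by a positive constant depending on $L$. This event implies $x_{t+1}\ge L/n$, as each such link contributes at least $c/(dn)$.

Generate each link by a coin that decides whether it points to $D$, and an independent core target to be used otherwise. Redirecting a link to $D$ cannot raise the PageRank of a core page. So, given the core targets, both events are increasing functions of the coins, and the second depends only on the coins. Increasing events of independent coins are positively correlated, by Harris's inequality \cite{Harris}. Both events therefore occur with probability at least some $p_L>0$. By (\ref{Sbound}), the expected number of times $t<t_0$ with $S_t>B/n$ is at most $t_0B_0/B+o(1)$, for fixed $t_0$. Consequently,
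\begin{equation}
\label{ignite}
\P(\sigma>t_0)\le 2B_0/B+(1-p_L)^{t_0/2}+o(1).
\end{equation}

Now restart the chain at $\sigma$. Say that step $k$ fails if
\[
x_{k+1}<\big(1-(nx_k)^{-1/4}\big)\frac{\beta x_k}{1+\beta x_k}.
\]
By Lemma~\ref{lm:step} and Chebyshev's inequality, this has conditional probability $O(nS_k(nx_k)^{-1/2})$. Since $a<1-1/\beta$, we can fix $\beta_1$ with $1<\beta_1<\beta/(1+\beta a)$. For large $L$ we have $x_{k+1}\ge\beta_1x_k$ until a step fails or the level $a$ is reached. This takes $O(\log n)$ steps, during which $nx_k\ge L\beta_1^k$. By (\ref{Sbound}), a failure comes first with probability $O(B/\sqrt L)+o(1)$. Otherwise, for every $k$ before the level is reached,
\[
a>x_k\ge\frac{\beta^k}{n}\prod_{i<k}\frac{1-(nx_i)^{-1/4}}{1+\beta x_i}.
\]
The sums of $(nx_i)^{-1/4}$ and of $x_i$ are bounded by geometric series. Thus the product is bounded away from zero, and $k\le\log_\beta n+O(1)$. Taking first $B$, then $L$, and then $t_0$ large makes both (\ref{ignite}) and the failure probability arbitrarily small.

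(iii) Let $\mathcal M$ be the set of distributions on $[1-c,\infty)$ with mean at most 1. It is a compact metric space under weak convergence, and it contains the empirical distribution $F_t$ of the numbers $n\pi_t(i)$. For $F\in\mathcal M$, consider a Galton--Watson tree whose offspring is mixed Poisson with parameter $dX$, where $X\sim F$. Let $N_k$ be its generation sizes, and let $\Psi(F)$ be the distribution of
\begin{equation}
\label{Psi}
(1-c)\sum_{k\ge0}(c/d)^kN_k .
\end{equation}
The terms with $k\ge k_0$ have total mean at most $c^{k_0}$, and the joint law of the other terms is continuous in $F$. Hence $\Psi$ is a continuous map of $\mathcal M$ into itself.

We claim that the distance between $F_{t+1}$ and $\Psi(F_t)$ tends to zero in probability, uniformly in the value of $\pi_t$. The argument is the local approximation of PageRank from \cite{GHL}. By compactness we may condition on vectors $\pi_t$ with $F_t\to F$. The number $n\pi_{t+1}(i)$ equals (\ref{Psi}) with $N_k$ replaced by the number of paths of length $k$ ending at $i$. The terms with $k\ge k_0$ have average $c^{k_0}$ over $i$.

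Reveal the incoming links to depth $k_0$ from two uniformly chosen pages. After $O_{\P}(1)$ pages of total mass $O_{\P}(1)/n$ have been examined, the number of links into the next page $j$ is binomial with parameters $dn-O_{\P}(1)$ and $(1+o(1))\pi_t(j)$. Given this number, the links form a uniform subset of those not yet revealed. Their origins are thus asymptotically independent uniform pages. By induction the two neighborhoods converge to two independent copies of the Galton--Watson tree, cut at depth $k_0$. Chebyshev's inequality gives convergence of the empirical distribution of the truncated sums, and letting $k_0\to\infty$ proves the claim.

It follows that, for each fixed $j$, the distance from $F_t$ to $\Psi^j(\mathcal M)$ tends to zero in probability. These compact sets decrease, so the same holds for their intersection $\mathcal M_0$. By compactness $\Psi(\mathcal M_0)=\mathcal M_0$. Lemma~\ref{lm:orbit} in Appendix~B then shows that every element of $\mathcal M_0$ has mean $q$.

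Finally, for $\eta\in(0,1)$ the quantile integral $I_\eta(F)=\int_0^{1-\eta}F^{-1}(v)\,dv$ is continuous on $\mathcal M$. By Dini's theorem it increases to $q$ uniformly on $\mathcal M_0$ as $\eta\downarrow0$. Therefore $I_{k/n}(F_t)\to q$ in probability if $k/n\to0$ slowly enough. The $k$ highest ranked pages have mass $1-I_{k/n}(F_t)$, and $1-q=(2c-1)/c$. \qed

For $c=0.85$, parts (i) and (ii) apply whenever $d\ge3$. Without a dead end such a Web shows no condensation for a very long time. With one dead-end page it is captured quickly: for $n=10^{10}$, the leading term in (ii) is about 13 periods.

\section{Why the damping factor should not exceed 1/2}
\label{sec:half}

A search engine may not know which links were made by consulting it, and so it may not know $m$. The next bound shows that $c\le1/2$ is safe without this knowledge. It needs none of (A1)--(A3), and it lets the owners of $D$ follow any strategy.

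\begin{proposition}
\label{prop:fair}
Suppose that $R=0$ and that no adaptive link points to $D$ at time $0$. Let the rows of $P_t$ indexed by $D$ be arbitrary probability vectors, possibly depending on the past. If $c\le1/2$, then for all $n$ and $t$,
\[
\E\pi_t(D)\le\sqrt{|D|/n}.
\]
If $c<1/2$, then also
\[
\E\pi_t(D)\le\frac{1-c}{1-2c}\cdot\frac{|D|}{n}.
\]
\end{proposition}
{\bf Proof.} Until it enters $D$, the exploration does not use the rows of $D$. Permanent links, initial targets and recorded results all lead to the core, so $D$ can be entered only at a starting page.

Take a Galton--Watson tree with offspring probabilities $(1-c)c^j$, and attach an independent uniform page to each vertex. The tree is almost surely finite, since $c\le1/2$. Assign the root surfer to its root. If a surfer appears at the $j$-th click of another surfer, assign it to the $j$-th child of the vertex of the latter. Each vertex is used at most once, so it can supply the starting page and the number of clicks of its surfer. Hence $\E\pi_t(C)\ge y$, where $y$ is the probability that all attached pages are in $C$.

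Conditioning on the root gives $y=u(C)(1-c)/(1-cy)$. For $x=1-y$ this reads
\[
cx^2+(1-2c)x=(1-c)|D|/n .
\]
The left-hand side is at least $(1-c)x^2$ and at least $(1-2c)x$, which gives both bounds. \qed

Thus, for $c\le1/2$, a vanishing fraction of pages with no permanent or initial links from outside obtains a vanishing expected mass. For $c<1/2$ it obtains at most a constant multiple of its fair share $|D|/n$. For every $c>1/2$, Theorem~\ref{thm:main} with $R=0$ and $T=0$ gives a Web where one such page obtains the mass $(2c-1)/c$. In this sense $1/2$ is exactly the largest safe damping factor.

\section{Conclusions}
\label{sec:concl}

When links are drawn from the ranking, the PageRank mass of small dead ends undergoes a phase transition in the damping factor. Under (A1)--(A3) the critical value is $m/(m+1)$, and its smallest possible limit is the value $1/2$ recommended in \cite{ALP}. In the homogeneous Web, condensation occurs above $\sqrt{d/(d+1)}$ even if all dead ends are removed.

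These conclusions concern a model in which authors choose targets exactly in proportion to PageRank, and we have not tested it on data. The logarithmic capture time is proved only for the homogeneous Web with $1/2<c<c_d$ and a uniform start. The capture time in other cases, the behavior at $c=c_d$, and the division of the captured mass among several dead ends remain open.

\section*{Appendix A: A Lemma on Long Explorations}

An exploration may need about $n$ rounds to find a single dead-end page. Repeats cannot be avoided over so many rounds. After a repeat, the current page can circle through recorded links while one surfer after another leaves the stack. We show that these episodes are too rare and too short to empty a high stack.

\begin{lemma}
\label{lm:deep}
Under the assumptions of Theorem~\ref{thm:main}, $\E\pi_t(C)\le mq+o(1)$.
\end{lemma}
{\bf Proof.} Passing to subsequences, we may assume that $mq\le1-3\gamma$ for a constant $\gamma>0$, since otherwise there is nothing to prove. By (A3) there are integers $b$ with $b/\log n\to\infty$ and $b^4\delta\to0$. Put
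\[
\Gamma=(2\Lambda+1)(\Lambda+1)b,\qquad K=\lceil b\Gamma/\gamma\rceil,\qquad H=\lceil(\Lambda+1)K/\gamma\rceil,\qquad N=\min\{\lfloor t/\Lambda\rfloor,n^2\}.
\]
Then $H=O(b^2)$, so $H^2\delta\to0$. Also $\eps N\to\infty$, because $\eps\ge1/n$.

A \emph{collapse} occurs at the first moment when some block of at most $K$ consecutive rounds contains more than $(1-\gamma)K$ stops. We halt the exploration at a collapse or at the end of round $N$. The first four steps show that a collapse has probability $o(1)$.

\medskip
\emph{Step 1: only recent surfers can be repeated.} Suppose that surfer $i$ has time $\tau$ and is placed at level $h$. Consider a moment in round $k\ge i$ at which no collapse has occurred. Since the start of round $i$, we have added $k-i$ surfers and removed at most $(1-\gamma)(k-i+K)$. Hence the height of the stack is at least
\begin{equation}
\label{height}
h+\gamma(k-i)-K .
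\end{equation}
In particular, the surfer at level $\max\{1,h-K\}$ stays on the stack while the exploration runs. Its time is at most $\tau+K\Lambda$. Times drop by at least one per level, so the time of the top surfer is at most
\[
\tau+K\Lambda+K-\gamma(k-i).
\]
For $k-i\ge H$ this is at most $\tau$, whereas surfer $i$ is in force only after time $\tau$. Thus a repeat in round $k$ can involve only a surfer with number in $(k-H,k]$. We call these surfers \emph{recent} in round $k$.

\medskip
\emph{Step 2: few rounds contain repeats.} Call round $k$ \emph{marked} if it takes place and $\ell_k$ is the link of a recent surfer. If a round contains a repeat, then its first query is a repeat, so the round is marked by Step~1. By (\ref{script}), a round is marked with conditional probability at most $H\delta$ given the past. So the probability that some $H$ consecutive rounds include more than $b$ marked ones is at most
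\begin{equation}
\label{bad1}
N\binom Hb(H\delta)^b\le n^2(H^2\delta)^b\to0 .
\end{equation}

\medskip
\emph{Step 3: few stops follow a repeat.} Condition on the history just after the first repeat of round $k$. Suppose that at most $b$ of the rounds in $(k-H,k]$ are marked. We show that more than $\Gamma$ further stops occur in this round with probability at most $(1-p_0)^b$, where
\[
p_0=\tfrac12(1-c)^\Lambda c^{2M}.
\]

If two recent surfers $i<i'$ have the same link, then round $i'-1$ is marked. Indeed, otherwise the link of $i'$ would be $\ell_{i'-1}$, which would differ from the link of $i$. Hence at most $2b$ recent surfers share their link with another recent surfer. Let $t_j$ be the time at level $j$ of the present stack. Call level $j$ \emph{bad} if one of these surfers is in force at $t_j$, and \emph{good} otherwise. There are at most $2b\Lambda$ bad levels.

Let $\mathcal A_j$ be the set of links of the recent surfers in force at $t_j$. These sets do not change during the round. By Step~1, a query made from level $j$ to a link outside $\mathcal A_j$ ends the round. Since $t_{j-\Lambda}\ge t_j+\Lambda$, no surfer is in force at both of these times. Therefore
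\begin{equation}
\label{disjoint}
\mathcal A_j\cap\mathcal A_{j-\Lambda}=\emptyset\qquad\mbox{for every good }j>\Lambda .
\end{equation}

Suppose that the top of the stack is at a good level $j$, with any current page in $C$. We claim that, with probability at least $p_0$, the round has at most $\Lambda$ more stops. This is certain if $j\le\Lambda$. Otherwise, generate the coming clicks up to the next query or entry into $D$. By (A2) and Markov's inequality, there are at most $2M$ of them with probability at least $1/2$. Fix such a sequence of clicks. The numbers of stops preceding the clicks are independent of it.
\begin{itemize}
\item If the sequence ends in $D$ or at a link outside $\mathcal A_j$, require that there are no stops. This has probability at least $c^{2M}$.
\item If it ends at a link in $\mathcal A_j$, require exactly $\Lambda$ stops before the first click and none afterwards. This has probability at least $(1-c)^\Lambda c^{2M}$. The query is then made from level $j-\Lambda$, and by (\ref{disjoint}) its link is outside $\mathcal A_{j-\Lambda}$.
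\end{itemize}
In both cases the round ends, unless it has already been halted. This proves the claim.

Apply the claim at the moments when exactly $i(\Lambda+1)$ stops have followed the first repeat, for $0\le i<(2\Lambda+1)b$. The corresponding levels are distinct and known in advance. If the stack is high enough to allow more than $\Gamma$ stops, at least $b$ of these levels are good. Each of them is followed by $\Lambda+1$ more stops with conditional probability at most $1-p_0$. This gives the bound $(1-p_0)^b$. Summing over the rounds gives
\begin{equation}
\label{bad2}
N(1-p_0)^b\to0 .
\end{equation}

\medskip
\emph{Step 4: there is no collapse.} By (A2) and the Markov property, a script has more than $2Mj$ clicks with probability at most $2^{-j}$. Thus $\xi_k$ has an exponential moment bounded uniformly in $n$. Since $\E\xi_k\le1-3\gamma$, the Chernoff bound gives a constant $a>0$ such that
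\begin{equation}
\label{bad3}
\P\big(\xi_i+\cdots+\xi_{i+K-1}>(1-2\gamma)K\mbox{ for some }i\le N\big)\le Ne^{-aK}\to0 .
\end{equation}
Outside the events estimated in (\ref{bad1}), (\ref{bad2}) and (\ref{bad3}), any block of at most $K$ rounds of the halted exploration contains at most $(1-2\gamma)K+b\Gamma\le(1-\gamma)K$ stops. So there is no collapse.

\medskip
\emph{Step 5: conclusion.} A round whose script has outcome $D$ is the last one. Hence the exploration goes beyond round $N$ with probability at most $(1-\eps)^N\to0$. If there is no collapse, then (\ref{height}) with $i=h=1$ shows that the stack cannot empty after round $H$. So, up to an event of probability $o(1)$, $V\in C$ implies that the root stops within $\min\{H,N\}$ rounds. The first $H$ scripts name some link twice with probability at most $H^2\delta\to0$. If they do not, these rounds agree with the ideal exploration with $\eta=0$. By Proposition~\ref{prop:ideal},
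\[
\E\pi_t(C)=\P(V\in C)\le z^*\one+o(1)\le mq+o(1).
\]
\qed

\section*{Appendix B: Two Lemmas on the Homogeneous Web}

We use the notation of the proof of Theorem~\ref{thm:hom}. The implied constants depend only on $c$ and $d$.

\begin{lemma}
\label{lm:step}
In the homogeneous Web with $|D|\le1$,
\[
\E[S_{t+1}\mid\pi_t]\le\frac{c^2}{1-c^2/d}\,S_t+O\big(S_t^{3/2}+1/n\big).
\]
If $|D|=1$ and $f(x)=(\beta x+1/n)/(1+\beta x)$, then
\[
\E[x_{t+1}\mid\pi_t]\le f(x_t),\qquad \E\big[(x_{t+1}-f(x_t))^2\mid\pi_t\big]=O(x_tS_t).
\]
\end{lemma}
{\bf Proof.} Condition on $\pi_t$, and write $S=S_t$ and $x=x_t$. Since $\pi_t\ge(1-c)u$, we have $1/n=O(S)$. Run two surfers on $P_{t+1}$, one after the other, drawing each target when it is first needed. Surfer $a\in\{1,2\}$ makes $G_a$ clicks, where $\P(G_a=j)=(1-c)c^j$. It has independent draws $Y^a_0\sim u$ and $Y^a_1,\ldots,Y^a_{G_a}\sim\pi_t$. It starts at $Y^a_0$, and moves to $Y^a_j$ if its $j$-th click is on an unused adaptive link.

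A \emph{coincidence} is a pair of draws equal to the same core page. A given pair is a coincidence with probability $S$ if both draws are from $\pi_t$, and at most $1/n$ otherwise. Every core page has probability $O(\sqrt S)$, so two given pairs are both coincidences with probability $O(S^{3/2})$. All moments of $G_a$ are finite, so two or more coincidences have probability $O(S^{3/2})$.

The mean of $S_{t+1}$ is the probability that both surfers stop at the same core page. Suppose that this happens with at most one coincidence. The coincidence must then be of the form $Y^1_i=Y^2_j$. If the second surfer subsequently clicks an unused link, it never returns to the path of the first. So both must make the same number $k$ of further clicks, along the same links. Pairs with $i=0$ or $j=0$ contribute $O(1/n)$, and the others at most
\[
S\sum_{i,j\ge1}\sum_{k\ge0}(1-c)^2c^{i+j+2k}d^{-k}=\frac{c^2}{1-c^2/d}\,S .
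\]

Now let $|D|=1$, so that $x\ge1/n$. Let $E_a$ be the event that some draw of surfer $a$ is in $D$. These two events are independent, and each has probability $f(x)$. The first surfer can stop in $D$ only on $E_1$, which gives the bound on the mean. Moreover, surfer $a$ stops in $D$ exactly when $E_a$ occurs, unless there is both a coincidence and a draw in $D$. This exception involves three different draws and has probability $O(xS)$. Hence the first two moments of $x_{t+1}$ are $f(x)+O(xS)$ and $f(x)^2+O(xS)$. \qed

The last lemma uses a Laplace transform argument of the kind familiar from the study of smoothing transforms \cite{DL}.

\begin{lemma}
\label{lm:orbit}
Let $c>c_d$, and let $\Phi_0,\Phi_1,\ldots\in\mathcal M$ satisfy $\Phi_j=\Psi(\Phi_{j+1})$ for all $j$. Then $\Phi_0$ has mean $q$.
\end{lemma}
{\bf Proof.} Let $X_j\sim\Phi_j$ and $y_j=\E X_j$. By (\ref{Psi}), $y_j=h(y_{j+1})$, where $h(y)=(1-c)/(1-cy)$. The map $h$ is increasing, with $h(y)>y$ on $[0,q)$ and $h(y)<y$ on $(q,1)$. So its iterates converge to $q$ uniformly on compact subsets of $[0,1)$. Hence either $y_0=q$ or $y_j\to1$. We exclude the second case.

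Choose $\eta\in(0,1-c)$ so small that $c_1=c(1-2\eta)$ satisfies $\omega:=c_1^2(1+1/d)>1$. Dropping finitely many terms, we may assume that all $y_j\ge1-\eta$. For $\lambda>0$ put
\[
\psi_j(\lambda)=1-\E e^{-\lambda X_j},\qquad \Delta_j(\lambda)=y_j-\psi_j(\lambda)/\lambda .
\]
The function $\Delta_j$ is nonnegative and increasing, and $\Delta_j(0+)=0$. Splitting (\ref{Psi}) at the root gives
\[
1-\psi_j(\lambda)=e^{-(1-c)\lambda}\big(1-\psi_{j+1}(\lambda')\big),\qquad
\lambda'=d\,\psi_j(c\lambda/d)=c\lambda\big(y_j-\Delta_j(c\lambda/d)\big).
\]
Thus $\psi_j(\lambda)\le(1-c)\lambda+\psi_{j+1}(\lambda')$. Since $y_j=1-c+cy_jy_{j+1}$, we obtain
\begin{equation}
\label{Delta}
\Delta_j(\lambda)\ge cy_{j+1}\Delta_j(c\lambda/d)+\frac{\lambda'}{\lambda}\,\Delta_{j+1}(\lambda').
\end{equation}

As $X_j\ge1-c$, we have $\Delta_j(\lambda)\ge1-c-(1-e^{-(1-c)\lambda})/\lambda$. So for some $a>0$,
\begin{equation}
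\label{boot}
\Delta_j(\lambda)\ge\min\{\eta,a\lambda\}\qquad\mbox{for all $j$ and all }\lambda>0 .
\end{equation}
If $\Delta_j(\lambda)<\eta$, then $\lambda'\ge c_1\lambda$, and (\ref{Delta}) and (\ref{boot}) give
\[
\Delta_j(\lambda)\ge c_1\min\{\eta,c_1a\lambda/d\}+c_1\min\{\eta,c_1a\lambda\}\ge\omega\min\{\eta,a\lambda\}.
\]
Therefore (\ref{boot}) also holds with $\omega a$ in place of $a$. Iterating, we find $\Delta_j(\lambda)\ge\eta$ for all $\lambda>0$, which contradicts $\Delta_j(0+)=0$. \qed

\end{document}
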